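# Limits of Radon Cumulative Distribution Transform Subspace Modeling under Rotation and Shear

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the Radon cumulative distribution transform (R-CDT), the translates and isotropic scalings of a template form a convex set with a finite spanning set. We determine which other affine deformations of the plane can share these properties. Rotation can, for specially constructed templates. This follows from an embedding theorem: a small $C^{10}$ ball of smooth functions on the disc, with the raw $L^2$ distance, embeds among the R-CDTs of images by an affine isometry that commutes with rotation. Thus every rotation problem with finitely many smooth templates in raw image space recurs, up to scale, in R-CDT space. We also show that separating two rotation classes in the unit disc at small distance $\gamma$ requires polynomials of degree $\Theta(1/\gamma)$ in the worst case, and that every nearest subspace rule can be close to chance. Shear and anisotropic scaling admit neither a finite spanning set nor a convex class, for any template with a density and a finite second moment. For linear deformations of size $\delta\le1/4$, the best $n$-dimensional subspace has error $\Theta(\delta/\sqrt n)$ in the worst case over templates in the unit disc.

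## I. Introduction

Image classification from few labeled examples depends on knowing how images vary within a class. A common model treats each image as a deformed copy of a template. A useful representation then turns the set of all such copies into an object that is easy to learn, ideally a low-dimensional subspace.

Shifat-E-Rabbi et al. [1] built such a method on the R-CDT of Kolouri, Park and Rohde [2]. They proved that convex groups of warps of the projections give convex classes, and that under further assumptions no class meets the subspace of another. For translation and isotropic scaling they derived *spanning sets*, which recover the whole class subspace from one example. They left two questions open: which other deformations have spanning sets, and which ones give convex classes.

Later treatments of affine deformations fall into two groups. The first keeps the subspace model. In [3], shear and anisotropic scaling are approximated by multiplying the transform by $\cos^2\theta$, $\sin^2\theta$ and $\sin2\theta$, and rotation is handled by a search over angles. The second changes the representation, through normalization and pooling [4] or whitening and alignment [5]. Neither determines what subspaces of the original R-CDT space can achieve.

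The closest theoretical results concern convexity and linear approximation. For the related linear optimal transport transform, only translations and isotropic scalings have the composition property for all templates [6]. The sliced-Wasserstein space is not geodesic [7], [8], so some averages of R-CDTs represent no image, although special geodesics exist [9]. Subspace approximation rates are known for certain one-dimensional transport problems [10], [11], and have been studied numerically for the R-CDT [12].

### Our contributions

- We construct a convex, rotation-invariant set of R-CDTs of smooth images that is an exact copy of a small $C^{10}$ ball in raw image space. It contains templates with an exact rotation spanning set and any prescribed finite set of angular frequencies.
- We prove that $\Theta(1/\gamma)$ is the worst-case polynomial degree needed to separate two rotation classes in the unit disc at small distance $\gamma$. Nearest subspace rules have degree two, and their error can be $1/2-O(\gamma)$ however the subspaces are chosen.
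- We rule out finite spanning sets and convex classes for shear and anisotropic scaling, for every template with a density and a finite second moment.
- We give explicit approximate spanning sets for small linear deformations of templates in the unit disc, and prove that their worst-case error is optimal up to a constant factor.

Section II reviews the transforms and Section III states the problem. Section IV presents the construction and Section V the lower bounds. Sections VI and VII contain the discussion and conclusions. The longer proofs are in the appendices.

## II. Preliminaries

### A. Notation

An *image* is a probability density on $\mathbb R^2$ with finite second moment. We write $\mathbb D$ for the closed unit disc and $\xi_\theta=(\cos\theta,\sin\theta)^T$. Smooth means $C^\infty$. The norm $\|\cdot\|_{C^k}$ is the largest supremum of the operator norms of the derivatives of order at most $k$, so it is rotation invariant. The letters $c,C$ denote positive constants that depend only on their subscripts, if any.

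A bounded function on $\mathbb R$ has *bandwidth* $B$ if its distributional Fourier transform, with kernel $e^{-i\omega\tau}$, is supported in $[-B,B]$. Bandwidths add under multiplication.

### B. The Radon transform

If $X$ has density $s$, the Radon transform $\widetilde s(\cdot,\theta)$ is the density of $X\cdot\xi_\theta$. We use the Helgason–Ludwig range theorem together with the support theorem [13, Ch. I, §2].

**Property II-B.1** *(Range).* Let $F(t,\theta)$ be smooth, vanish for $|t|\ge1/2$, and satisfy $F(-t,\theta+\pi)=F(t,\theta)$. Suppose that, for every integer $k\ge0$, the moment $\int t^kF(t,\theta)\,dt$ is a trigonometric polynomial of degree at most $k$. Then $F$ is the Radon transform of a unique smooth function $f$ supported in $\{|x|\le1/2\}$. Moreover,

$$\|f\|_\infty\le C\max_\theta\|F(\cdot,\theta)\|_{C^2}.\tag{1}$$

The symmetry gives the $k$-th moment the parity of $k$, so the hypothesis is the usual one that this moment is a homogeneous polynomial of degree $k$ in $\xi_\theta$. For (1), the Fourier slice theorem gives $\|f\|_\infty\le C\int_0^\pi\!\int|\omega|\,|\mathcal F_tF|\,d\omega\,d\theta$. Now apply Cauchy–Schwarz and Plancherel, using $|\omega|/(1+\omega^2)\in L^2$.

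### C. Radon Cumulative Distribution Transform (R-CDT)

For $\xi\in\mathbb R^2$, let $Q_s(\cdot,\xi)$ be the quantile function of $X\cdot\xi$. It is positively homogeneous in $\xi$. The R-CDT is

$$\widehat s(u,\theta)=Q_s(u,\xi_\theta),\qquad \widehat s\in\mathcal H:=L^2\big((0,1)\times(0,\pi)\big).$$

This is the transform of [1], with its weighted norm, after the reference coordinate is replaced by its cumulative mass $u$. The definition also applies to probability measures. We extend each $z\in\mathcal H$ to all angles by $z(u,\theta+\pi)=-z(1-u,\theta)$, an identity that R-CDTs satisfy almost everywhere.

**Property II-C.1** *(Composition and embedding [1]).* If increasing diffeomorphisms $G^\theta$ push the projections of $s_1$ to those of $s_2$, then $\widehat s_2=G^\theta\circ\widehat s_1$. For any two images, the sliced-Wasserstein distance is $SW_2(s_1,s_2)=\|\widehat s_1-\widehat s_2\|$.

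**Property II-C.2** *(Affine maps).* The R-CDT of the law of $AX+b$ is $Q_s(u,A^T\xi_\theta)+b\cdot\xi_\theta$. In particular, rotation by $\alpha$ gives $\widehat s(u,\theta-\alpha)$.

**Property II-C.3** *(Stability).* If $s$ is supported in $\mathbb D$, then $Q_s(u,\cdot)$ is 1-Lipschitz. Blurring $s$ with a kernel of radius $\rho$ changes $Q_s(u,\xi)$ by at most $\rho|\xi|$.

The last property holds because an almost sure bound on the difference of two random variables also bounds the difference of their quantiles.

## III. Generative Model and Problem Statement

**Definition III.1** (Affine generative model). Let $X$ have density $\varphi$, the template, and let $\mathcal G$ be a set of invertible affine maps. The class $\mathbb S$ consists of the densities of $g(X)$ for $g\in\mathcal G$. Its set of transforms is $\widehat{\mathbb S}$, and its subspace is $\widehat{\mathbb V}=\operatorname{span}\widehat{\mathbb S}$. We write $\varphi_A$ for the density of $AX$.

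**Definition III.2** (Spanning set). A spanning set for the class is a set $\mathbb U\subset\mathcal H$ with $\widehat{\mathbb S}\subset\operatorname{span}\mathbb U$. It may depend on the template.

**Example 1.** Let $\mathbb U_T=\{\cos\theta,\sin\theta\}$. For translations and isotropic scalings, $\widehat{\mathbb S}$ is convex and $\{\widehat\varphi\}\cup\mathbb U_T$ is a spanning set [1].

**Definition III.3** (Polynomial rule). A rule of degree $D$ assigns $s$ to class 1 if $P(\widehat s)>0$ and to class 2 otherwise, where $P$ is a continuous polynomial on $\mathcal H$ of degree at most $D$.

For closed subspaces $V_1,V_2$ of any dimension, the nearest subspace rule uses $P(z)=d^2(z,V_2)-d^2(z,V_1)$. It therefore has degree two.

**Problem.** For which further deformations can a class have a finite spanning set, or lie in a convex set of R-CDTs of images? When these properties fail or do not suffice, how well can subspaces approximate and separate the classes?

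## IV. Proposed Construction

### A. Spiral warps

Arbitrary warps $t\mapsto t+v(t,\theta)$ of the projections of an image need not produce the projections of another image. Property II-B.1 imposes infinitely many conditions, and they are nonlinear in $v$. We construct a large linear space of warps on which all of them hold.

Let $b(|x|)$ be a smooth probability density on $\mathbb R^3$ that is positive exactly when $1/2<|x|<1$. Let $s_0$ be its marginal on the plane. Then $s_0$ is smooth, radial, supported in $\mathbb D$, and positive in the interior of $\mathbb D$. Its projection $\widetilde s_0(t)=2\pi\int_{|t|}^\infty b(r)r\,dr$ equals a constant $\kappa>0$ for $|t|\le1/2$.

Define

$$\eta(\tau)=\frac1{\pi\sinh1}\int_{-\infty}^\tau\frac{\cosh1-\cos x}{1+x^2}\,dx.$$

The integrand is positive. Since $(1+x^2)^{-1}$ has Fourier transform $\pi e^{-|\omega|}$, the transform of the integrand is $\pi\sinh(1-|\omega|)$ on $[-1,1]$ and zero elsewhere. Hence $\eta:\mathbb R\to(0,1)$ is an increasing diffeomorphism, and both $\eta$ and $\eta'$ have bandwidth 1. Fix a real Schwartz function $a$ of bandwidth 1 with $\kappa\int a^2\eta'=1$.

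Put $t_i=1/(2i)$ and $\ell_i=t_i-t_{i+1}$ for $i\ge1$. Given real $2\pi$-periodic functions $f_1,f_2,\ldots$, define $v$ on each band $t_{i+1}<t<t_i$ by

$$v\big(t_{i+1}+\ell_i\eta(\tau),\,\theta\big)=\ell_i^{-1/2}\,a(\tau)\,f_i(\theta+\tau),\qquad\tau\in\mathbb R.\tag{2}$$

Extend it by $v(-t,\theta+\pi)=-v(t,\theta)$, and set $v=0$ elsewhere.

**Lemma IV.1.** *There is $\varepsilon_0>0$ with the following property. Suppose that the $f_i$ are smooth, that $\sup_i i^l\|f_i\|_{C^k}<\infty$ for all $k,l$, and that $\sup_i i^7\|f_i\|_{C^3}\le\varepsilon_0$. Then every map $t\mapsto t+v(t,\theta)$ is an increasing diffeomorphism, and $\widehat s_0+v(\widehat s_0,\theta)$ is the R-CDT of a smooth image supported in $\mathbb D$. Moreover,*

$$\|v(\widehat s_0,\theta)\|^2=\sum_i\int_0^{2\pi}f_i^2\,d\theta.\tag{3}$$

*Proof.* See Appendix A. ∎

The pattern $f_i$ turns infinitely many times across its band. As a result, the $k$-th moment sees it only through filters of bandwidth $k+1$, which remove all the frequencies forbidden by the range theorem. A similar use of band-limited weights to control moments appears in Widrow's theory of quantization [14].

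### B. A copy of raw image space

**Theorem IV.2.** *There are $\varepsilon>0$ and a linear map $T:C^\infty(\mathbb D)\to\mathcal H$ with the following properties. For every $h$ in the ball $\mathcal B=\{h\in C^\infty(\mathbb D):\|h\|_{C^{10}}\le\varepsilon\}$, the function $\widehat s_0+Th$ is the R-CDT of a smooth image $\Phi(h)$ supported in $\mathbb D$. For $h,h',h_j\in\mathcal B$:*

1. *Rotating $h$ rotates $\Phi(h)$ by the same angle.*
2. *$SW_2(\Phi(h),\Phi(h'))=\|h-h'\|_{L^2(\mathbb D)}$.*
3. *$\widehat{\Phi(h)}$ lies in $\operatorname{span}\big(\{\widehat{\Phi(h_j)}\}_j\cup\mathbb U_T\big)$ if and only if $h$ is an affine combination of the $h_j$.*

*Proof.* Let $e_i$ be the orthonormal polynomial of degree $i-1$ for the measure $r\,dr$ on $[0,1]$. Put

$$f_i(\theta)=\int_0^1h(r\xi_\theta)\,e_i(r)\,r\,dr,$$

form $v$ by (2), and set $Th=v(\widehat s_0,\theta)$.

By Jackson's theorem, a $C^l$ function on $[0,1]$ is uniformly approximated by polynomials of degree at most $m$ to within $C_l(m+1)^{-l}$ times its $C^l$ norm. Apply this to $r\mapsto\partial_\theta^j[h(r\xi_\theta)]$ for $j\le k$. Since $e_i$ is orthogonal to all polynomials of lower degree,

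$$\|f_i\|_{C^k}\le C_{k,l}\,i^{-l}\|h\|_{C^{k+l}}.$$

Taking $k=3$ and $l=7$ shows that Lemma IV.1 applies on $\mathcal B$ when $\varepsilon$ is small.

Rotating $h$ shifts every $f_i$, and hence $Th$, in $\theta$. This proves item 1, because the R-CDT is injective. Equation (3) and Parseval's identity give $\|Th\|=\|h\|_{L^2(\mathbb D)}$, which proves item 2.

Every $Th$ vanishes where $\widehat s_0(u)>1/2$, and $\widehat s_0,\cos\theta,\sin\theta$ are linearly independent on that set. The sum

$$\mathbb R\widehat s_0\oplus T\big(C^\infty(\mathbb D)\big)\oplus\operatorname{span}\mathbb U_T\tag{4}$$

is therefore direct. Since $T$ is injective, item 3 follows. ∎

To interpret the theorem, take finitely many smooth raw images on $\mathbb D$ and multiply them by one small constant so that they lie in $\mathcal B$. They have equal integrals, so every linear expression of one rotated image through others is affine. Thus $\Phi$ produces rotation classes whose R-CDTs have the same distances, up to that constant, and the same subspace overlaps as the raw classes.

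The family $\Phi(\mathcal B)$ is also an instance of the generative model in [1, Def. III.2]. Its template is $s_0$, and its inverse confounds $\mathrm{id}+v$ form a convex set.

### C. Exact spanning sets for rotation

For a finite nonempty set $F$ of positive integers, let $h_F=c_F\sum_{k\in F}\operatorname{Re}(x_1+ix_2)^k$, with $c_F>0$ small enough that $h_F\in\mathcal B$. Let $\mathbb S^{(F)}$ be the class of $\Phi(h_F)$ under the group generated by rotations, translations and isotropic scalings.

**Corollary IV.3.** *The subspace $\widehat{\mathbb V}^{(F)}$ has dimension $2|F|+3$. For any single $s\in\mathbb S^{(F)}$, it is spanned by*

$$\{\partial_\theta^j\widehat s:0\le j\le2|F|\}\cup\mathbb U_T.$$

*The convex hull of $\widehat{\mathbb S}^{(F)}$ consists of R-CDTs of images. If $F\not\subset F'$, then $\widehat{\mathbb S}^{(F)}\cap\widehat{\mathbb V}^{(F')}=\varnothing$.*

*Proof.* Each member has transform $\lambda(\widehat s_0+Th)+b\cdot\xi_\theta$, where $\lambda>0$ and $h$ is a rotation of $h_F$. Convex combinations have the same form with $h\in\mathcal B$, so they represent images.

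Let $E_F$ be spanned by the real and imaginary parts of $(x_1+ix_2)^k$ for $k\in F$. The transformed class lies in $V=\mathbb R\widehat s_0\oplus TE_F\oplus\operatorname{span}\mathbb U_T$. On $V/\operatorname{span}\mathbb U_T$, the operator $\partial_\theta$ has the simple eigenvalues $0$ and $\pm ik$ for $k\in F$. Since $\widehat s$ has a nonzero component for each of them, the displayed set spans $V$ by the Vandermonde determinant.

The space $\widehat{\mathbb V}^{(F)}$ is finite dimensional, is invariant under shifts in $\theta$, and contains $\mathbb U_T$. It therefore contains the displayed set and equals $V$. The last assertion follows from (4). ∎

For example, $F=\{1\},\{2\},\ldots$ gives infinitely many nonradial templates with five-dimensional class subspaces. One training image per class then gives zero error under all rotations, translations and isotropic scalings.

## V. Lower Bounds

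### A. Separating rotation classes

For other templates, no choice of subspaces works. Below, the error of a rule is measured with equally likely classes and a uniformly random rotation.

**Theorem V.1.**

1. *For every integer $p\ge3$, there are two smooth images supported in $\mathbb D$ whose rotation classes are at $SW_2$ distance at least $c/p$, and on which every rule of degree $D$ has error at least $\frac12-\frac D{2p}$.*
2. *If two rotation classes of images supported in $\mathbb D$ are at distance at least $\gamma>0$, then some rule of degree $2\lceil2\sqrt\pi/\gamma\rceil$ makes no error.*

*Proof.* See Appendix B. ∎

On the classes in part 1, every nearest subspace rule has error at least $1/2-1/p$. More training data, larger spanning sets and different variance thresholds cannot lower this bound.

### B. Exact models for shear and anisotropic scaling

Shears and anisotropic scalings along any axes have positive real eigenvalues and are not multiples of the identity.

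**Theorem V.2.** *Let $\varphi$ be any image. Let $A$ be a real $2\times2$ matrix with positive real eigenvalues that is not a multiple of the identity.*

1. *The functions $\widehat\varphi_{A^j}$, $j\in\mathbb Z$, together with $\mathbb U_T$, are linearly independent.*
2. *For $0<\alpha<1$, the function $(1-\alpha)\widehat\varphi+\alpha\widehat\varphi_A$ is not the R-CDT of any probability measure.*

*Proof.* See Appendix C. ∎

An interval of shears or anisotropic scalings around the identity contains arbitrarily long sequences $I,A,\ldots,A^n$ with $A\ne I$. Its class has no finite spanning set, however short the interval is.

The theorem also identifies the only remaining candidates. An invertible matrix $A$ with nonreal eigenvalues, or with $A^2$ scalar, is a multiple of an orthogonal matrix in suitable coordinates. For every other invertible $A$, Theorem V.2 applies to $A^2$. Hence an affine group can give a finite spanning set or a convex class, even for one template, only if each of its elements is a similarity in some linear coordinates.

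### C. Approximate spanning sets

Define the best error attainable with $n$ vectors by

$$w_n(\varphi,\delta)=\inf_{\dim V\le n}\ \sup_{\|A-I\|\le\delta}d(\widehat\varphi_A,V).$$

**Theorem V.3.** *For all $n\ge1$ and $0<\delta\le1/4$,*

$$\frac{c\,\delta}{\sqrt n}\le\sup_\varphi w_n(\varphi,\delta)\le\frac{C\,\delta}{\sqrt n},$$

*where the supremum is over images supported in $\mathbb D$. The lower bound holds with a smooth template, depending on $n$ and $\delta$, and uses only combinations of horizontal shear and vertical scaling.*

*Proof.* See Appendix D. ∎

The upper bound is explicit. Split $(0,\pi)$ into equal arcs $J_1,\ldots,J_M$ and use

$$\mathbb U_M=\Big\{\mathbf 1_{J_j}(\theta)\,Q_\varphi\Big(u,\ \xi_\theta+\frac{2\delta l}M\,\xi_\theta^\perp\Big):1\le j\le M,\ |l|\le M\Big\}.\tag{5}$$

Up to scalar factors, these are angular shifts of $\widehat\varphi$ restricted to arcs.

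## VI. Discussion

### Relation to existing methods

The single vector $\widehat\varphi$ already gives error $O(\delta)$. By Theorem V.3, a spanning set of fixed size, such as that of [3], can improve this only by a constant factor in the worst case. Theorem V.1 shows that the search over angles in [3] and [5] cannot in general be replaced by a polynomial rule of fixed degree. The bounds do not restrict methods that first normalize the images.

### Mirror images cannot be added

Suppose that a convex set of R-CDTs contains all rotations and reflections of $\varphi$, and write $\widehat\varphi=\sum_nq_n(u)e^{in\theta}$. Taking second moments of midpoints shows that

$$\int_0^1\widehat\varphi(u,\theta+\alpha)\,\widehat\varphi(u,\beta-\theta)\,du$$

has degree at most two in $\theta$ for all $\alpha,\beta$. Its coefficient of $e^{in(\alpha-\beta)}$ is $e^{2in\theta}\int|q_n|^2$. Hence $q_n=0$ for $|n|\ge2$, and Theorem IV.2 has no analogue that also commutes with reflections.

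### Limitations

Some smallness condition in Theorem IV.2 is necessary, since Property II-C.3 forces $\|\partial_\theta h\|_{L^2}\le\sqrt\pi$. The order 10 has not been optimized. The templates in Corollary IV.3 are special, and we do not characterize all templates with a finite rotation spanning set. The lower bounds in Theorems V.1 and V.3 are worst-case statements about the continuous transform, and do not predict accuracy on a particular dataset.

## VII. Conclusions

Finite spanning sets and convex classes extend from translation and isotropic scaling to rotation for suitable templates. They extend to shear or anisotropic scaling for no image, and the best worst-case substitute has error of order $\delta/\sqrt n$. Rotation carries no general guarantee either: every finite family of smooth rotation classes on the disc has a scaled copy in R-CDT space, and subspace rules can be arbitrarily close to chance.

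## References

[1] M. Shifat-E-Rabbi, X. Yin, A. H. M. Rubaiyat, S. Li, S. Kolouri, A. Aldroubi, J. M. Nichols, and G. K. Rohde, "Radon cumulative distribution transform subspace modeling for image classification," *J. Math. Imaging Vis.*, vol. 63, pp. 1185–1203, 2021.

[2] S. Kolouri, S. R. Park, and G. K. Rohde, "The Radon cumulative distribution transform and its application to image classification," *IEEE Trans. Image Process.*, vol. 25, 2016.

[3] M. Shifat-E-Rabbi et al., "Invariance encoding in sliced-Wasserstein space for image classification with limited training data," arXiv:2201.02980.

[4] M. Beckmann, R. Beinert, and J. Bresch, "Normalized Radon cumulative distribution transforms for invariance and robustness in optimal transport based image classification," arXiv:2506.08761.

[5] C. Sonis, J. Bresch, and G. Kutyniok, "From affine transformations to orthogonal orbits: A Radon-CDT metric on affine classes," arXiv:2611.40043.

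[6] A. Aldroubi, S. Li, and G. K. Rohde, "Partitioning signal classes using transport transforms for data analysis and machine learning," arXiv:2008.03452.

[7] S. Park and D. Slepčev, "Geometry and analytic properties of the sliced Wasserstein space," arXiv:2311.05134.

[8] J. Kitagawa and A. Takatsu, "Sliced optimal transport: is it a suitable replacement?" arXiv:2311.15874.

[9] J. S. Hopper, "Sliced Wasserstein geodesics and equivalence Wasserstein and sliced Wasserstein metrics," arXiv:2407.07219.

[10] V. Ehrlacher, D. Lombardi, O. Mula, and F.-X. Vialard, "Nonlinear model reduction on metric spaces. Application to one-dimensional conservative PDEs in Wasserstein spaces," arXiv:1909.06626.

[11] H. Antil et al., "Reduced order modeling of one-dimensional conservative PDEs via the cumulative distribution transform," arXiv:2607.17066.

[12] T. Long et al., "A reduced-order model for advection-dominated problems based on the Radon cumulative distribution transform," arXiv:2304.14883.

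[13] S. Helgason, *The Radon Transform*, 2nd ed. Birkhäuser, 1999.

[14] B. Widrow and I. Kollár, *Quantization Noise*. Cambridge University Press, 2008.

[15] M. Minsky and S. Papert, *Perceptrons*. MIT Press, 1969.

[16] A. S. Bandeira, J. Niles-Weed, and P. Rigollet, "Optimal rates of estimation for multi-reference alignment," *Math. Stat. Learn.*, vol. 2, pp. 25–75.

[17] F. Santambrogio, *Optimal Transport for Applied Mathematicians*. Birkhäuser, 2015.

[18] A. Pinkus, *n-Widths in Approximation Theory*. Springer, 1985.

## Appendix A: Proof of Lemma IV.1

*Smoothness.* Let $v_i$ be the part of $v$ on the $i$-th band. There,

$$\partial_t=\frac1{\ell_i\eta'(\tau)}\,\partial_\tau,\qquad\frac1{\eta'(\tau)}=\frac{\pi\sinh(1)\,(1+\tau^2)}{\cosh1-\cos\tau}.$$

All derivatives of $1/\eta'$ grow at most quadratically. So, apart from a power of $\ell_i$, each derivative of $v_i$ of order $k$ in $(t,\theta)$ is a finite sum of fixed Schwartz functions of $\tau$ times $f_i^{(j)}(\theta+\tau)$, with $j\le k$. These terms tend to zero at both ends of the band, uniformly in $\theta$. Thus $v_i$ extends smoothly by zero, and

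$$\|v_i\|_{C^k}\le C_k\ell_i^{-k-1/2}\|f_i\|_{C^k}\le C_k\,i^{2k+1}\|f_i\|_{C^k}.$$

The series $\sum v_i$ converges in every $C^k$, so $v$ is smooth. The bands are disjoint, so $\|v\|_{C^3}\le C\varepsilon_0$.

For small $\varepsilon_0$ we have $\|v\|_{C^3}\le1/2$. Then $t\mapsto t+v(t,\theta)$ is an increasing diffeomorphism that is the identity for $|t|\ge1/2$. Call its inverse $g^\theta$. Since $\widetilde s_0=\kappa$ on $[-1/2,1/2]$, the warp pushes $\widetilde s_0$ to $\widetilde s_0+F$, where

$$F(t,\theta)=\kappa\big((g^\theta)'(t)-1\big).$$

This function is smooth, vanishes for $|t|\ge1/2$, and satisfies $F(-t,\theta+\pi)=F(t,\theta)$. Differentiating $(g^\theta)'=1/(1+\partial_tv(g^\theta,\theta))$ twice gives $\|F(\cdot,\theta)\|_{C^2}\le C\varepsilon_0$.

*Moments.* A change of variables gives

$$\int t^kF\,dt=\kappa\big(m_k(\theta)+(-1)^km_k(\theta+\pi)\big),\qquad m_k(\theta)=\int_0^{1/2}\big((t+v)^k-t^k\big)\,dt.$$

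By (2), the $i$-th band contributes to $m_k$ the amount

$$\sum_{j=1}^k\binom kj\ell_i^{1-j/2}\int_{\mathbb R}W_{ij}(\tau)\,f_i(\theta+\tau)^j\,d\tau,\qquad W_{ij}=(t_{i+1}+\ell_i\eta)^{k-j}a^j\eta'.$$

The function $W_{ij}$ is a product of $k+1$ functions of bandwidth 1. It is integrable, so its Fourier transform is continuous and vanishes for $|\omega|\ge k+1$, including at the endpoints.

The $n$-th Fourier coefficient in $\theta$ of the last integral is the $n$-th coefficient of $f_i^j$ times $\int W_{ij}(\tau)e^{in\tau}d\tau$. It is therefore zero for $|n|\ge k+1$. The sum over bands converges uniformly, so $m_k$ is a trigonometric polynomial of degree at most $k$.

*Positivity.* By Property II-B.1, $F$ is the Radon transform of a smooth $f$ supported in $\{|x|\le1/2\}$, with $\|f\|_\infty\le C\varepsilon_0$. Also $\int f=0$, since $m_0=0$. The image $s_0$ has a positive minimum on $\{|x|\le1/2\}$, so $s_0+f$ is an image when $\varepsilon_0$ is small. Property II-C.1 gives its R-CDT.

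*Norm.* By the symmetry of $v$,

$$\|v(\widehat s_0,\theta)\|^2=\kappa\int_0^{2\pi}\!\!\int_0^{1/2}v^2\,dt\,d\theta=\kappa\int a^2\eta'\,d\tau\ \sum_i\int_0^{2\pi}f_i^2\,d\theta.$$

This is (3). The computation does not use the smallness of the $f_i$. ∎

## Appendix B: Proof of Theorem V.1

Part 1 uses the sign-change argument of Minsky and Papert [15]. Part 2 adapts the invariants used for band-limited signals in multi-reference alignment [16].

*Construction.* Apply Lemma IV.1 with $f_1=\varepsilon_0\cos(\theta-\beta)$ and all other $f_i$ zero. Call the warp $v_\beta$ and the image $b_\beta$. Note that $v_\beta=0$ for $|t|\le1/4$.

Let $\mu_\alpha$ be the uniform measure on the $p$ points $\frac18\xi_{\alpha+2\pi j/p}$, blurred by a smooth radial kernel of radius $\rho\le1/8$. Put

$$s_{\alpha,\beta}=\tfrac12(\mu_\alpha+b_\beta),\qquad m_\alpha=\tfrac12(\mu_\alpha+s_0).$$

The warp fixes the projections of $\mu_\alpha$, so $\widehat s_{\alpha,\beta}=\widehat m_\alpha+v_\beta(\widehat m_\alpha,\theta)$.

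For $|t|\ge1/4$, the projected distribution function of $m_\alpha$ does not depend on $\alpha$ or $\theta$. Hence the set $U=\{u:|\widehat m_\alpha|>1/4\}$, and the values of $\widehat m_\alpha$ on it, do not depend on them either. It follows that

$$\widehat s_{\alpha,\beta}=\widehat m_\alpha+V_1\cos\beta+V_2\sin\beta\tag{6}$$

for fixed functions $V_1,V_2$ supported on $U$. Differences of the $\widehat m_\alpha$ vanish on $U$. The computation of (3), with $\kappa/2$ in place of $\kappa$, then gives

$$\|\widehat s_{\alpha,\beta}-\widehat s_{\alpha',\beta'}\|^2=\|\widehat m_\alpha-\widehat m_{\alpha'}\|^2+\tfrac\pi2\varepsilon_0^2\,|e^{i\beta}-e^{i\beta'}|^2.\tag{7}$$

The two templates are $s_{0,0}$ and $s_{0,\pi/p}$. Rotation adds the same angle to both indices, and the first index has period $2\pi/p$.

*Error.* For fixed $\alpha$, the $2p$ images $s_{\alpha,\alpha+\pi j/p}$, $0\le j<2p$, belong alternately to the two classes. By (6), $P(\widehat s_{\alpha,\beta})$ is a trigonometric polynomial of degree at most $D$ in $\beta$. Subtracting a small positive constant makes it nonzero at these $2p$ points without changing the predictions. The prediction therefore changes at most $2D$ times around the cycle.

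At least $2p-2D$ adjacent pairs receive equal predictions. Each such pair contains an error, and each image lies in two pairs, so there are at least $p-D$ errors. Averaging over uniform $\alpha$ gives error at least $(p-D)/(2p)$.

*Distance.* By rotation invariance, it suffices to compare $s_{\alpha,\alpha}$ with $s_{0,\pi/p}$. If $\alpha$ is at least $\pi/(2p)$ from $\pi/p$ on the circle, the second term in (7) is at least $c/p^2$. Otherwise $|e^{ip\alpha}-1|\ge\sqrt2$, and we bound the first term.

Define $\psi(\frac18\cos\omega)=\sin^2\omega\cos p\omega$, and $\psi(t)=0$ for $|t|\ge1/8$. This function is $8(p+2)$-Lipschitz. Since $p\ge3$, the mean of $\sin^2$ over $p$ equally spaced angles is $1/2$. Before blurring, therefore,

$$\int_0^1\big(\psi(\widehat m_\alpha)-\psi(\widehat m_0)\big)\,du=\tfrac14\big(\cos p(\theta-\alpha)-\cos p\theta\big).$$

Taking $L^2(0,\pi)$ norms gives $\|\widehat m_\alpha-\widehat m_0\|\ge\sqrt\pi/(32(p+2))$. By Property II-C.3, half of this bound survives blurring with $\rho=1/(128(p+2))$. This proves part 1.

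*Upper bound.* Let $x,y$ be the transforms of the two templates, with angular Fourier coefficients $x_n,y_n\in L^2((0,1);\mathbb C)$. Put $K=\lceil2\sqrt\pi/\gamma\rceil$, and suppose that no rule of degree $2K$ separates the classes. Then every rotation-invariant polynomial of degree at most $2K$ agrees at $x$ and $y$. Otherwise its real or imaginary part would give such a rule, after adjusting the sign and subtracting a constant.

The invariants $\langle z_0,e\rangle$ and $\langle z_n,e\rangle\overline{\langle z_n,e'\rangle}$, for arbitrary $e,e'$, give $y_0=x_0$ and $y_n=\omega_nx_n$ with $|\omega_n|=1$. Let $S=\{1\le n\le K:x_n\ne0\}$. For $n,m\in S$ with greatest common divisor $d$, the invariant

$$\langle z_n,x_n\rangle^{m/d}\ \overline{\langle z_m,x_m\rangle}^{\,n/d}$$

gives $\omega_n^{m/d}=\omega_m^{n/d}$. By Bézout's identity, the equations $\zeta^n=\omega_n$ and $\zeta^m=\omega_m$ then have a common solution.

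The solution sets for $n\in S$ thus meet pairwise. They are cosets of subgroups of the cyclic group of $K!$-th roots of unity, so the Chinese remainder theorem for noncoprime moduli gives a point common to all of them. After rotating $x$, we have $x_n=y_n$ for all $|n|\le K$.

By Property II-C.3, $\|\partial_\theta x\|$ and $\|\partial_\theta y\|$ are at most $\sqrt\pi$. Hence $\|x-y\|\le2\sqrt\pi/(K+1)<\gamma$, a contradiction. ∎

## Appendix C: Proof of Theorem V.2

*Part 1.* Suppose that a finite sum $\sum_jc_j\widehat\varphi_{A^j}$ lies in $\operatorname{span}\mathbb U_T$. Let $X,X'$ be independent with density $\varphi$, and put $Z=X-X'$. This variable also has a density.

For independent $Y,Y'$ with quantile function $q$, Gini's formula reads $\mathbb E|Y-Y'|=2\int_0^1(2u-1)q(u)\,du$. Integration against $2u-1$ annihilates $\mathbb U_T$, so

$$\sum_jc_j\,\mathbb E|A^jZ\cdot\xi_\theta|=0.$$

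On $\mathbb R/\pi\mathbb Z$, the distribution $(\partial_\theta^2+1)|z\cdot\xi_\theta|$ is a point mass of weight $2|z|$ at the direction perpendicular to $z$. Applying this operator gives

$$\sum_jc_j\,\mathbb E\big[|A^jZ|\,\psi(A^jZ)\big]=0\tag{8}$$

for every bounded Borel function $\psi(z)$ that depends only on the line $\mathbb Rz$.

Choose linear coordinates $(z_1,z_2)$ in which $A$ acts either as $(\lambda z_1,\mu z_2)$ with $\mu\ne\lambda$, or as $\lambda(z_1,z_2+z_1)$. In the two cases put, respectively,

$$\nu(z)=\frac{\log|z_2/z_1|}{\log(\mu/\lambda)}\qquad\text{or}\qquad\nu(z)=\frac{z_2}{z_1}.$$

Then $\nu(Az)=\nu(z)+1$ almost everywhere. The sequence

$$a_k=\mathbb E\big[|Z_1|\,\mathbf 1\{\lfloor\nu(Z)\rfloor=k\}\big],\qquad k\in\mathbb Z,$$

is summable and nonzero. Taking $\psi(z)=(|z_1|/|z|)\,\mathbf 1\{\lfloor\nu(z)\rfloor=k\}$ in (8) yields $\sum_jc_j\lambda^ja_{k-j}=0$ for every $k$. Equivalently,

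$$\Big(\sum_jc_j\lambda^je^{ij\omega}\Big)\Big(\sum_ka_ke^{ik\omega}\Big)=0.$$

The second factor is continuous and positive at $\omega=0$. The first therefore vanishes on an interval, and all $c_j$ are zero.

*Part 2.* Suppose that the combination is the R-CDT of a probability measure. That measure has finite second moment, so the second moment of its projection along $\xi$ is a quadratic form in $\xi$. Expanding the square shows that

$$M(\xi)=\int_0^1Q_\varphi(u,\xi)\,Q_\varphi(u,A^T\xi)\,du$$

is a quadratic form too.

Define the inner product $\langle\xi,\xi'\rangle_*=\mathbb E[(X\cdot\xi)(X\cdot\xi')]$. Among couplings of two laws on the line with finite second moments, the quantile coupling uniquely maximizes the expected product [17, Thm. 2.9]. Together with Cauchy–Schwarz, this gives

$$0\le\Delta(\xi):=M(\xi)-\langle\xi,A^T\xi\rangle_*\le\|\xi\|_*\|A^T\xi\|_*-\langle\xi,A^T\xi\rangle_*.$$

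Near an eigenvector of $A^T$, the quantity $\langle\xi,A^T\xi\rangle_*$ is bounded below by a positive number. Lagrange's identity therefore gives $\Delta(\xi)=O\big(\det(\xi,A^T\xi)^2\big)$ there.

If $A^T$ has two eigendirections, the nonnegative quadratic form $\Delta$ vanishes on both, so $\Delta=0$. Otherwise $\det(\xi,A^T\xi)=\pm L(\xi)^2$ for a nonzero linear form $L$ vanishing on the eigendirection. Then $\Delta$ is a multiple of $L^2$ and is also $O(L^4)$, so again $\Delta=0$.

Now choose $\xi$ that is not an eigenvector. By uniqueness, $(X\cdot\xi,X\cdot A^T\xi)$ is the quantile coupling. It is thus supported on a monotone curve, which has area zero. But it is an invertible linear image of $X$ and has a density, a contradiction. ∎

## Appendix D: Proof of Theorem V.3

*Upper bound.* Write $A^T\xi_\theta=a(\theta)\big(\xi_\theta+b(\theta)\xi_\theta^\perp\big)$. With $E=A^T-I$, we have $a=1+\xi_\theta\cdot E\xi_\theta$ and $b=\xi_\theta^\perp\cdot E\xi_\theta/a$. Since $\|E\|\le\delta\le1/4$,

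$$|a-1|\le\delta,\qquad|a'|\le2\delta,\qquad|b|\le2\delta,\qquad|b'|\le4\delta.$$

On each arc $J_j$, replace $a$ by its midpoint value, and $b$ by the number $2\delta l/M$ nearest to its midpoint value. This moves $A^T\xi_\theta$ by at most $C\delta/M$. By homogeneity and Property II-C.3, $\widehat\varphi_A$ is uniformly within $C\delta/M$ of the span of (5). That set has at most $3M^2$ elements, so we take $M=\lfloor\sqrt{n/3}\rfloor$. For $n<3$, use $\widehat\varphi$ alone.

*The template.* Put $c_0=1/(16\pi^2)$ and $M=\lceil\sqrt{n+3}/c_0\rceil$. Let $N$ be the least even integer with $N\ge4M/\delta$, so that $N\ge16$.

Let $\varphi$ be the following measure, a letter X with one dotted stroke. It spreads mass $1/2$ uniformly on $\{z(1,-1):|z|\le1/2\}$. It also puts mass $1/(2N)$ at each point $\frac{i+1/2}N(1,1)$, for $-N/2\le i<N/2$. We use the matrices

$$A_{jk}=\begin{pmatrix}1&2j/N\\0&1+2k/N\end{pmatrix},\qquad1\le j,k\le M,$$

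all of which satisfy $\|A_{jk}-I\|\le\delta$.

Set $w=2u-1$, $y=\tan\theta$, and $\Omega=\{1/4<w<1/2,\ 0<y<1/4\}$. The restriction map $\Pi z=z/\cos\theta$ from $\mathcal H$ to $L^2(\Omega,dw\,dy)$ has norm at most 2. Moreover,

$$\Pi\widehat\varphi_{A_{jk}}=Q_\varphi\big(u,(1,1-2\lambda)\big),\qquad N\lambda=\big(\tfrac N2-j\big)-\big(\tfrac N2+k\big)y,\tag{9}$$

and $1/4<\lambda<1/2$ on $\Omega$.

*Its transform.* Along $(1,1-2\lambda)$, the solid stroke projects onto $[-\lambda,\lambda]$, and the dots have spacing $2(1-\lambda)/N$. For $0\le t\le\lambda$, the distribution function $G$ of the projection satisfies

$$2G(t)-1=\frac t{2\lambda}+\frac1N\Big\lfloor\frac{Nt}{2(1-\lambda)}+\frac12\Big\rfloor.$$

This covers all levels $0<w<1/2$. Let $t$ be the quantile at level $w$, and put $\sigma=N\lambda w$. As a function of $\sigma$, the quantity $Nt/2$ is continuous and starts at zero. Its slope is one where $\operatorname{dist}(\sigma,\mathbb Z)<(1-\lambda)/2$, and zero elsewhere. Integrating the Fourier series of this slope gives

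$$\Pi\widehat\varphi_{A_{jk}}=2\lambda(1-\lambda)w+\frac2NY_{jk},\qquad Y_{jk}=\sum_{m\ge1}\frac{(-1)^{m+1}}{\pi^2m^2}\sin(\pi m\lambda)\sin(2\pi mN\lambda w).\tag{10}$$

The first term lies in $\operatorname{span}\{w,wy,wy^2\}$.

*Claim (1): $\|Y_{jk}\|^2\ge2c_0^2$.* For fixed $y$, the variable $\sigma$ covers an interval of length $N\lambda/4\ge1$. Whole periods fill at least half of it. Over one period, the mean square of $Y_{jk}$ is at least that of its first harmonic, namely $\sin^2(\pi\lambda)/(2\pi^4)\ge1/(4\pi^4)$. Since $|\Omega|=1/16$, we obtain $\|Y_{jk}\|^2\ge1/(128\pi^4)=2c_0^2$.

*Claim (2): $\|\sum c_{jk}Y_{jk}\|^2\le\sum c_{jk}^2$ for all real $c_{jk}$.* With $w_\pm=w\pm1/(2N)$,

$$\sin(\pi m\lambda)\sin(2\pi mN\lambda w)=\tfrac12\big[\cos(2\pi mN\lambda w_-)-\cos(2\pi mN\lambda w_+)\big].$$

For either sign, $(w,y)\mapsto(w_\pm,w_\pm y)$ maps $\Omega$ injectively into the unit square, with Jacobian $w_\pm>1/5$. By (9), for fixed $m$ the functions $e^{2\pi imN\lambda w_\pm}$ become distinct Fourier basis elements on that square as $(j,k)$ varies. Their combination with coefficients $c_{jk}$ therefore has norm at most $\sqrt5\,(\sum c_{jk}^2)^{1/2}$ on $\Omega$. Take real parts and sum over $m$. The claim follows because $\sqrt5\sum_m(\pi m)^{-2}=\sqrt5/6<1$.

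*Conclusion.* We finish with the standard averaging argument for widths [18]. Given $V$ with $\dim V\le n$, let $W=\Pi V+\operatorname{span}\{w,wy,wy^2\}$. By Claim (2) and duality, $\sum_{j,k}\langle Y_{jk},e\rangle^2\le1$ for every unit vector $e$. Summing over an orthonormal basis of $W$ and using Claim (1),

$$\frac1{M^2}\sum_{j,k}d^2(Y_{jk},W)\ge2c_0^2-\frac{n+3}{M^2}\ge c_0^2.$$

By (10) and $\|\Pi\|\le2$, some $A_{jk}$ satisfies

$$d(\widehat\varphi_{A_{jk}},V)\ge\frac{c_0}N\ge\frac{c\,\delta}{\sqrt n}.$$

Finally, blur $\varphi$ with a smooth kernel of radius $c_0/(5N)$. The result is a smooth image supported in $\mathbb D$. By Property II-C.3, each transform moves by less than $c_0/(2N)$ in $\mathcal H$, so half of the bound remains for every $V$. ∎
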